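# Taking the "Min" out of the Learned Count-Min Sketch: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned count-min sketch counts the predicted heavy hitters of a stream exactly and hashes the remaining keys into a table. Du, Wang and Mitzenmacher showed that, on Zipfian input with a constant fraction of the top keys removed, a sufficiently small table of linear size should be arranged as a single row. We prove this theorem in a few lines from the mean and variance of one cell. The proof treats every number of rows and every Zipf exponent at once, and needs neither a tail bound nor independence between rows. It gives an explicit constant and shows that one row is better for each key that remains. For the classical Zipf law, we also determine the order of the best constant.

## 1. Introduction

Algorithms with predictions often call for different parameters than their classical counterparts. In this paper we look at one such parameter, the number of rows in the count-min sketch (Cormode & Muthukrishnan, 2005). Extra rows protect a key against collisions with very frequent keys. However, when space is fixed, they also make every row narrower.

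In (Hsu et al., 2019), a predictor removes the most frequent keys before they reach the sketch. The main theorem of (Du et al., 2021) on the design of this sketch, their Theorem 3.3, says that the protection is then not worth its cost. Specifically, if the top $cn$ of $n$ Zipfian keys are removed, there is a constant $c'>0$ such that, with at most $c'n$ cells, one row has smaller expected error than $k$ rows for every $k\ge 2$.

The difficulty is to bound the expected minimum of the $k$ row errors $R_1,\dots,R_k$ from below, uniformly in $k$. We do this with the inequality

$$\min_t R_t\ \ge\ \mu-\Big(\sum_{t=1}^k (R_t-\mu)^2\Big)^{1/2}, \tag{1}$$

which holds for all real numbers because the root is at least each $|R_t-\mu|$. Splitting the table into $k$ rows multiplies the mean and the variance bound of a row's error by $k$. The root contains $k$ such variances, so both terms on the right scale linearly in $k$, and one comparison settles every $k$.

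Our contributions are the following:

- We prove the one-row theorem in full from (1), with $c'=c^p(1-c)/5$ for Zipf exponent $p$.
- The same proof gives a condition on arbitrary frequencies under which $k$ rows have more than $k/2$ times the error of one row.
- For $p=1$ and small $c$, we show that the best $c'$ has order $\sqrt c$.

Proofs are collected in Appendix A. The whole proof of the main theorem is in A.1–A.3 and relies on no cited result.

### 1.1. Related Work

**Learned Frequency Estimation** The learned sketch is due to (Hsu et al., 2019). The one-row theorem is due to (Du et al., 2021), as is the explanation that screening concentrates the error of a row around its mean. The only earlier proof we know of is in their supplementary appendix. We were unable to consult it, so our comparison of methods is with the argument described next.

**The Number of Rows** The theorem strengthens a special case of (Aamand et al., 2019), who showed that a constant number of rows is asymptotically optimal. To bound the error from below (their Theorem 3.1), they apply Bennett's inequality to each row, simplify the exponent, and multiply the resulting probabilities over independent rows. Inequality (1) replaces these three steps and keeps the constants explicit, which is needed to compare one row with two. (Ting, 2018) recommends shallow, wide sketches on statistical grounds, and (Inami & Matsui, 2026) find experimentally that one row is best when the predictor is good.

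**Expected Minima** Bounding an expected minimum or maximum by means and variances is classical. See (Gumbel, 1954; Hartley & David, 1954) for independent samples and (Arnold & Groeneveld, 1979; Aven, 1985) for dependent ones. Inequality (1) is the crudest form of their idea. Our contribution is the observation that this form suffices.

## 2. Preliminaries

The keys are $1,\dots,n$, with nonnegative frequencies $\boldsymbol f=(f_1,\dots,f_n)$. The input is *Zipfian with parameter $p$* if $f_j\propto j^{-p}$. Scaling does not affect comparisons between sketches, so we take $f_j=j^{-p}$.

**Screening** A *screened* key is counted exactly and has no error. Every other key is *accepted* and goes to the sketch. We write $\boldsymbol f'$ for $\boldsymbol f$ with the screened entries set to zero. The *coverage* is $1-\|\boldsymbol f'\|_1/\|\boldsymbol f\|_1$.

**Count-Min Sketch** Given $s$ cells and $1\le k\le s$, the sketch has $k$ rows of width $w=\lfloor s/k\rfloor$. Row $t$ adds the frequency of each accepted key $j$ to cell $h_t(j)$, where $h_1,\dots,h_k:[n]\to[w]$ are independent uniformly random functions. A key's estimate is the smallest of its $k$ cells.

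**Error Notation** Fix an accepted key $i$, and let $\boldsymbol g$ be $\boldsymbol f'$ with entry $i$ set to zero. Row $t$ overestimates $f_i$ by

$$R_t=\sum_{j\ne i} g_jX_{t,j},\qquad X_{t,j}=\mathbf 1[h_t(j)=h_t(i)].$$

The $X_{t,j}$ with $j\neq i$ are independent Bernoulli variables of mean $1/w$. The expected error of key $i$ and the expected error of the sketch are

$$e_k(i)=\mathbb E\big[\min_{t\le k}R_t\big],\qquad \mathrm{err}_k=\sum_{i\text{ accepted}} f_i\,e_k(i).$$

This is the model and error metric of (Du et al., 2021).

## 3. A Second-Moment Criterion for Count-Min Sketch Performance

### 3.1. Performance with any number of rows

Taking a minimum helps only to the extent that the rows fluctuate. Our first result bounds how much it can help.

**Theorem 3.1.** *For every accepted key $i$ and every $1\le k\le s$,*

$$\frac{\|\boldsymbol g\|_1-\sqrt s\,\|\boldsymbol g\|_2}{w}\ \le\ e_k(i)\ \le\ \frac{\|\boldsymbol g\|_1}{w}.$$

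*Moreover, $e_1(i)=\|\boldsymbol g\|_1/s$.*

Put $\alpha=\|\boldsymbol f'\|_2/\|\boldsymbol f'\|_1$. Multiplying by $f_i$ and summing over accepted keys gives

$$\big(1-\alpha^2-\alpha\sqrt s\big)\frac{\|\boldsymbol f'\|_1^2}{w}\ \le\ \mathrm{err}_k\ \le\ \frac{\|\boldsymbol f'\|_1^2}{w}.$$

Thus, when $\alpha\sqrt s$ is small, the error is nearly proportional to $(1-\text{coverage})^2$ for every number of rows. Theorem 3.1 of (Du et al., 2021) gives this relation for one row, where only $\alpha$ need be small.

### 3.2. Choosing the number of rows

Two or more rows at least double the mean error of a row. They therefore lose whenever the minimum saves less than half of that mean.

**Theorem 3.2.** *If $\|\boldsymbol g\|_1^2>4s\|\boldsymbol g\|_2^2$, and in particular if $\|\boldsymbol g\|_1>4s\|\boldsymbol g\|_\infty$, then $e_k(i)>\frac k2\,e_1(i)$ for all $2\le k\le s$.*

Once the top $cn$ Zipfian keys are removed, the remaining frequencies are within a constant factor of one another. This is all we need to know about the input. We take $c<1$, since otherwise no key reaches the sketch.

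**Theorem 3.3** (main theorem; Du et al., 2021, Theorem 3.3)**.** *Let $p>0$ and $0<c<1$, and set*

$$c'=\frac{c^p(1-c)}{5}.$$

*Suppose the input is Zipfian with parameter $p$ and its $cn$ most frequent keys are screened, with $cn$ rounded in either direction. If $s\le c'n$, then $\mathrm{err}_k>\mathrm{err}_1$ for all $2\le k\le s$. In fact, $e_k(i)>\frac k2\,e_1(i)$ for every accepted key $i$.*

**Remark.** The proofs of Theorems 3.1–3.3 use only pairwise independence of the $X_{t,j}$ within a row. They therefore hold for 3-wise independent hash functions, with arbitrary dependence between rows.

The criterion also applies at practical sizes. The perfect screening experiment of (Du et al., 2021) has $n=10^6$, $f_j=\lceil n/j\rceil$, $10^4$ screened keys and $s=20{,}000$. For every accepted key, $\|\boldsymbol g\|_1\ge n\ln(n/10002)>4.6\cdot10^6$ and $\|\boldsymbol g\|_2\le n/100+\sqrt n=11{,}000$. So Theorem 3.2 proves that one row is best there, as they observed.

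### 3.3. How large can the sketch be?

The constant in Theorem 3.3 was chosen to keep the proof short. For $p=1$, applying Theorem 3.1 to the light keys alone gives the correct order.

**Theorem 3.4.** *Let $f_j=1/j$, and let the top $r$ keys be screened, where $1\le r\le n/36$.*

*(a) If $s\le\sqrt{nr}/6$, then $\mathrm{err}_k>\mathrm{err}_1$ for all $2\le k\le s$.*

*(b) If $s$ is even and $200\sqrt{nr}\le s\le n$, then $\mathrm{err}_2<\mathrm{err}_1$.*

With $r=cn$, $c$ small and $n$ large, one row first ceases to be optimal at $s=\Theta(\sqrt c\,n)$.

## 4. Imperfect Predictors

Du et al. (2021) also study a predictor that is less likely to miss a key the more frequent the key is. Their bound in this model needs only the first-moment half of Theorem 3.1. We include it for completeness and claim no new idea here. Let $B$ be the total space and $B_r$ the space reserved for exact counters, so that $s=B-B_r$.

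**Theorem 4.1** (Du et al., 2021, Theorem 6.1)**.** *Let $f_j=1/j$, $\gamma>0$ and $1\le B_r\le n$. Put $m=\lfloor(1+1/\gamma)B_r\rfloor$ and $Z=\sum_{j\le m}j^\gamma$. Suppose keys are screened independently of each other and of the hash functions, and each key $j\le m$ is accepted with probability at most $B_rj^\gamma/(\gamma Z)$. Then*

$$\mathbb E[\mathrm{err}_k]\le\frac{\big(2/\gamma+\ln(n/B_r)\big)^2}{w}.$$

*For a fixed number of rows, this is $O\!\left(\frac{1/\gamma^2+\ln^2(n/B_r)}{B-B_r}\right)$.*

## 5. Conclusion and Future Work

We have shown that the optimality of one row follows from the first two moments of a cell. The Zipf law serves only to ensure that no accepted key carries too much of the remaining mass. Two natural next steps are to find the exact constant in Theorem 3.4, and to find an equally simple criterion for predictors that miss a few very frequent keys, since such keys dominate the variance.

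## References

Aamand, A., Indyk, P., and Vakilian, A. (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198, 2019.

Arnold, B. C. and Groeneveld, R. A. Bounds on expectations of linear systematic statistics based on dependent samples. *Ann. Statist.*, 7(1):220–223, 1979.

Aven, T. Upper (lower) bounds on the mean of the maximum (minimum) of a number of random variables. *J. Appl. Probab.*, 22:723–728, 1985.

Cormode, G. and Muthukrishnan, S. An improved data stream summary: The count-min sketch and its applications. *J. Algorithms*, 55(1):58–75, 2005.

Du, E., Wang, F., and Mitzenmacher, M. Putting the "learning" into learning-augmented algorithms for frequency estimation. In *ICML*, PMLR 139, pp. 2860–2869, 2021.

Gumbel, E. J. The maxima of the mean largest value and of the range. *Ann. Math. Statist.*, 25(1):76–84, 1954.

Hartley, H. O. and David, H. A. Universal bounds for mean range and extreme observation. *Ann. Math. Statist.*, 25(1):85–99, 1954.

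Hsu, C., Indyk, P., Katabi, D., and Vakilian, A. Learning-based frequency estimation algorithms. In *ICLR*, 2019.

Inami, R. and Matsui, Y. Fast construction of learned count-min sketch via ternary search. arXiv:2608.08615, 2026.

Larsen, K. G., Pagh, R., and Tětek, J. CountSketches, feature hashing and the median of three. In *ICML*, 2021.

Ting, D. Count-min: Optimal estimation and tight error bounds using empirical error distributions. arXiv:1811.04150, 2018.

## A. Proofs

### A.1. Proof of Theorem 3.1

Each $R_t$ has mean $\mu=\|\boldsymbol g\|_1/w$. This gives the upper bound and the value of $e_1(i)$. Each $R_t$ also has variance $\frac1w(1-\frac1w)\|\boldsymbol g\|_2^2\le\|\boldsymbol g\|_2^2/w$. Taking expectations in (1), and using $\mathbb E\sqrt Y\le\sqrt{\mathbb EY}$ and then $k\le s/w$, we get

$$e_k(i)\ \ge\ \mu-\sqrt{\frac{k\|\boldsymbol g\|_2^2}{w}}\ \ge\ \frac{\|\boldsymbol g\|_1-\sqrt s\,\|\boldsymbol g\|_2}{w}.\qquad\blacksquare$$

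### A.2. Proof of Theorem 3.2

The second hypothesis implies the first, because $\|\boldsymbol g\|_2^2\le\|\boldsymbol g\|_\infty\|\boldsymbol g\|_1$. The first says that $\sqrt s\,\|\boldsymbol g\|_2<\|\boldsymbol g\|_1/2$, so Theorem 3.1 gives

$$e_k(i)>\frac{\|\boldsymbol g\|_1}{2w}\ge\frac k2\cdot\frac{\|\boldsymbol g\|_1}{s}=\frac k2\,e_1(i).\qquad\blacksquare$$

### A.3. Proof of Theorem 3.3

Since $(1-c)n\ge5s\ge10$, several keys are accepted. Fix any one of them, $i$. There are more than $(1-c)n-2$ others, and each has frequency between $n^{-p}$ and $(cn)^{-p}$. Hence

$$\frac{\|\boldsymbol g\|_1}{\|\boldsymbol g\|_\infty}>c^p\big((1-c)n-2\big)\ge5s-2\ge4s.$$

By Theorem 3.2, $e_k(i)>\frac k2e_1(i)\ge e_1(i)$. Multiplying by $f_i$ and summing over accepted keys gives $\mathrm{err}_k>\mathrm{err}_1$. $\blacksquare$

### A.4. Proof of Theorem 3.4

It suffices to prove each inequality for a fixed accepted key $i$. For integers $1\le u<n$, comparison with an integral gives

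$$\ln\frac n{u+2}\le\sum_{u<j\le n,\ j\ne i}\frac1j\le\ln\frac nu,\qquad\sum_{j>u}\frac1{j^2}\le\frac1u. \tag{2}$$

In particular, $\ln(n/r)-\ln3\le s\,e_1(i)\le\ln(n/r)$.

(a) Let $u=\max(r,s)$, so that $2\le u\le\sqrt{nr}/6$. Setting $g_j=0$ for all $j\le u$ can only decrease each $R_t$. By (2), the resulting vector has $L^2$ norm at most $1/\sqrt s$ and $L^1$ norm at least $\ln\frac n{2u}\ge\frac12\ln\frac nr+\ln3$. Applying A.1 to this vector,

$$e_k(i)\ge\frac{\frac12\ln(n/r)+\ln3-1}{w}>\frac{k\ln(n/r)}{2s}\ge e_1(i).$$

(b) Here $w=s/2\ge100\sqrt{nr}$. As in (Aamand et al., 2019), write $R_t=H_t+T_t$, where $H_t$ is the contribution of the keys $j\le w$, and let $\tau$ be the first row minimizing $H_t$. Since $\tau$ is independent of $(T_1,T_2)$, (2) gives $\mathbb E[T_\tau]\le\ln(n/w)/w$.

We bound $H_\tau$ through a lower moment, much as (Larsen et al., 2021) do for medians. The square root is subadditive, so

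$$\mathbb E\sqrt{H_t}\le\frac1w\sum_{j\le w}j^{-1/2}\le\frac2{\sqrt w}.$$

The rows are independent, so $\mathbb E[H_\tau]\le\mathbb E\sqrt{H_1H_2}\le4/w$. Since $e_2(i)\le\mathbb E[H_\tau+T_\tau]$ and $3e^8<10^4$,

$$s\,e_2(i)\le8+2\ln\frac nw\le\ln\frac nr+8-\ln10^4<\ln\frac nr-\ln3\le s\,e_1(i).\qquad\blacksquare$$

### A.5. Proof of Theorem 4.1

By the upper bound in Theorem 3.1 and independence of the screening decisions,

$$\mathbb E[\mathrm{err}_k]\le\frac1w\sum_{i\ne j}\mathbb E[f_i']\,\mathbb E[f_j']\le\frac{(\mathbb E\|\boldsymbol f'\|_1)^2}{w}.$$

Since $m\ge B_r$, the keys $j>m$ contribute at most $\ln(n/B_r)$ to $\mathbb E\|\boldsymbol f'\|_1$.

For the other keys, let $A_u=\sum_{j\le u}j^{\gamma-1}$. The function $x^{\gamma-1}$ is monotone, so $A_u\le\int_0^{u+1}x^{\gamma-1}\,dx=(u+1)^\gamma/\gamma$. Therefore

$$mA_m-Z=\sum_{j\le m}(m-j)j^{\gamma-1}=\sum_{u=1}^{m-1}A_u\le\frac Z\gamma.$$

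It follows that the keys $j\le m$ contribute at most

$$\frac{B_rA_m}{\gamma Z}\le\frac{(1+1/\gamma)B_r}{\gamma m}\le\frac2\gamma.$$

This proves the bound. Its asymptotic form follows from $w\ge(B-B_r)/(2k)$. $\blacksquare$
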